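# Sharp Sample Complexity of Proper $L_{q<1}$-Regularised Logistic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic logistic regression with $m$ features bounded by one and weights constrained by $\|w\|_q\le A$, where $0<q<1$ and $A\ge3$. We show that the constrained likelihood maximiser has excess logloss at most $\epsilon$, with probability $1-\delta$, after $O((\Phi_q(A)\log m+A\log(1/\delta))/\epsilon^2)$ examples. Here $\Phi_q(A)$ equals $A$ for $q\le1/2$, $A(\log A)^{2-1/q}$ for $1/2<q\le2/3$, and $A^{2q/(2-q)}$ for $q>2/3$. The best earlier distribution-free bound we know for this estimator is quadratic in $A$ for every $q$. When $\epsilon$ and $\delta$ are small and $m$ is large (at least $A^4$ and $2^{16}$ is enough), we prove a matching lower bound for every learner that respects the constraint. The two bounds differ by a factor that depends only on $q$. We also give examples with one relevant feature on which $L_1$-regularisation, however it is tuned, needs order $A^2$ examples.

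## 1 Logistic Regression under a Fractional Norm Constraint

Let $z=\{(x_j,y_j)\}_{j=1}^n$ be an i.i.d. sample from an unknown distribution $P$ on $[-1,1]^m\times\{-1,1\}$. The logistic model need not be correct. With $\ell(t)=\log(1+e^{-t})$, the true error and the training error of a weight vector are

$$er_P(w)=\mathbb E\,\ell(y\,w^Tx),\qquad \widehat{er}_z(w)=\frac1n\sum_{j=1}^n\ell(y_jw^Tx_j).$$

For $0<q<1$, the estimator of interest is

$$L(z)\in\operatorname*{argmin}_{w\in B}\widehat{er}_z(w),\qquad B=\Big\{w\in\mathbb R^m:\ \|w\|_q=\Big(\sum_i|w_i|^q\Big)^{1/q}\le A\Big\}.$$

It is compared with $opt_P=\min_{w\in B}er_P(w)$.

Kabán and Durrant [8], extending Ng's analysis of the $L_1$ case [13], gave the sufficient sample size

$$O\Big(\frac{A^2}{\epsilon^2}\Big(\log\frac m\delta+\frac{A^2}{\epsilon^2}\Big)\Big)$$

for $er_P(L(z))\le opt_P+\epsilon$. The Rademacher bounds of Kakade, Sridharan and Tewari [9] reduce this to

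$$O\big(A^2\log(m/\delta)/\epsilon^2\big).\tag{1}$$

Bounds for smooth losses [17] improve on (1) when $opt_P$ is small, but they too are quadratic in $A$. None of these results involves $q$. Indeed, the convex hull of $B$ is the $L_1$ ball, so the two linear classes have the same Rademacher complexity.

Other guarantees concern different questions. Kabán [7] gave a data-dependent PAC-Bayes bound for fractional norm regularisation. Minimax rates that depend on $q$ are known for regression with the squared loss [15,19]. For the logistic loss, Hazan, Koren and Levy [6] showed that learners confined to a Euclidean ball cannot have fast rates with polynomial dependence on its radius. Foster et al. [3] obtained fast rates by predicting outside the logistic model. To our knowledge, (1) has remained the best distribution-free sample size for $L(z)$.

This paper lowers the power of $A$ in (1) for every $q<1$. It also shows that, in high dimensions, the new bound is exact up to a constant.

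## 2 Analysis

Throughout, $A\ge3$ and $p=2q/(2-q)\in(0,2)$. Define $\Phi_q(A)$ and $\kappa_q(A)$ as follows.

| | $0<q\le\frac12$ | $\frac12<q\le\frac23$ | $\frac23<q<1$ |
|---|---|---|---|
| $\Phi_q(A)$ | $A$ | $A(\log A)^{2-1/q}$ | $A^p$ |
| $\kappa_q(A)$ | $1$ | $\log A$ | $A^p$ |

The first quantity governs the sample size. The second is, up to a constant, the number of active features in the hardest problems we construct.

**Theorem 1.** For each $q\in(0,1)$ there is a constant $C_q$ with the following property. Let $A\ge3$, $m\ge2$ and $\epsilon,\delta\in(0,1)$, and suppose that

$$n\ \ge\ C_q\,\frac{\Phi_q(A)\log m+A\log(1/\delta)}{\epsilon^2}.\tag{2}$$

Then, for every $P$, with probability at least $1-\delta$,

$$|er_P(w)-\widehat{er}_z(w)|\le\epsilon/2\quad\text{for all }w\in B\text{ with }\min\{er_P(w),\widehat{er}_z(w)\}\le1.\tag{3}$$

On this event, $er_P(L(z))\le opt_P+\epsilon$.

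Call a learner *proper* if its output always lies in $B$. It may be randomised, and it may know $q,A,\epsilon$ and $\delta$.

**Theorem 2.** For each $q\in(0,1)$ there are $c_q,\epsilon_q>0$ with the following property. Let $A\ge3$, $m\ge\max\{\kappa_q(A)^2,2^{16}\}$, $0<\epsilon\le\epsilon_q$ and $0<\delta\le1/8$. Suppose that a proper learner using $n$ examples attains error at most $opt_P+\epsilon$, with probability at least $1-\delta$, for every $P$. Then

$$n\ \ge\ c_q\,\frac{\Phi_q(A)\log m+A\log(1/\delta)}{\epsilon^2}.$$

Both proofs are in the Appendix. In the range of Theorem 2 they determine the sample complexity jointly in $A,m,\epsilon$ and $\delta$, and they show that $L(z)$ is optimal among proper learners.

**Comments.** The gain over (1) comes from the non-negativity of the loss. A competitive $w$ has error at most about $\log2$, so it can suffer a loss of size $t\ge1$ only on a set of mass $O(1/t)$. Losses of that size therefore have variance $O(t)$. Locating them requires $w^Tx$ only to precision $t$, and this takes roughly $(A/t)^p$ features. The cost of scale $t$ is thus roughly $t(A/t)^p\log m$. It is largest at $t=A$ when $p<1$ and at $t=1$ when $p>1$, which explains the threshold $q=2/3$. The threshold $q=1/2$ is finer. Above it, $\log A$ features acting together create a harder rare event than one feature can.

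If $r$ weights are non-zero and each is at most $K$ in size, one may take $A=Kr^{1/q}$ as in [8]. The power of $r$ then falls from $2/q$ in (1) to $\max\{1/q,\,2/(2-q)\}$, apart from the logarithm in $\Phi_q$.

Statement (3) is uniform in $w$. Hence it also bounds the generalisation gap of any local optimum in $B$ that fits the training data at least as well as $w=0$.

Several ingredients of the proofs are borrowed. Random sparsification combined with a margin goes back to Maurey and to Schapire et al. [16], and Koltchinskii and Panchenko [10] adapted it to decaying weights. Chaining with code lengths appears in [1]. That rare events can force an extra logarithm is known from margin bounds for voting classifiers [5,11]. That non-convexity can force the order $\epsilon^{-2}$ is known from [12]. What we add is a chain in which the margin shrinks with the rounding grid, so that the variances of all links are bounded together by the loss itself, and constructions that match it in each regime.

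## 3 Comparison with $L_1$-Regularisation

Improving an upper bound does not by itself separate two estimators. The next result does separate them. By an *$L_1$ solution* we mean a minimiser of $\widehat{er}_z$ over an $L_1$ ball of any radius, or a minimiser of $\widehat{er}_z(w)+\lambda\|w\|_1$ for any $\lambda\ge0$.

**Theorem 3.** Let $1\le n\le A^2/128$. There are $m\le8n$ and a distribution $P$, for which the logistic model is correct with weights $w^*=(A,0,\dots,0)$, such that with probability at least $1/4$ every $L_1$ solution $w$ has $er_P(w)\ge er_P(w^*)+10^{-3}$.

The proof, also in the Appendix, uses the optimality conditions in the manner of Foygel and Srebro's lower bounds for the Lasso [4].

Take $n=\lfloor A^2/128\rfloor$ and let $A$ grow. Since $w^*\in B$, Theorem 1 shows that on these same distributions the excess error of $L(z)$ tends to zero in probability, for each fixed $q<1$. For $q\le1/2$ it is $O(\sqrt{(\log A)/A})$ with probability at least $1-1/A$.

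## 4 Conclusions

The sample complexity of $L_q$-constrained logistic regression is subquadratic in the radius for every $q<1$, and its form changes at $q=1/2$ and $q=2/3$. For large $m$ and small $\epsilon,\delta$, no proper learner improves on (2) by more than a constant depending on $q$. The lower bound does not cover learners that leave $B$. We also do not address the cost of computing the global minimiser.

## Appendix

We write $u=yx\in[-1,1]^m$, so that the loss is $\ell(w^Tu)$, and $\sigma(t)=1/(1+e^{-t})$. The letter $C$ denotes constants that depend only on $q$, and $\gtrsim$ hides such constants.

### Proof of Theorem 1

We round $w$ to successively finer grids and shift the margin at each level by more than the likely rounding error. We then bound the variances of the resulting increments, and apply a union bound weighted by code length. Write $Pf$ and $P_nf$ for the true and sample means of $f(u)$.

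**Step 1: the levels.** For $j\ge0$ put

$$h_j=A2^{-j},\quad k_j=2^{jq},\quad s_j=h_j\sqrt{k_j},\quad \tau_j=\log(e+s_j),\quad N_j(w)=\sum_i\log_2\Big(1+\frac{|w_i|}{h_j}\Big).$$

The sequence $s_j$ decreases geometrically, with $s_{j+1}\ge s_j/2$ and $s_j^pk_j=A^p$.

We have $t^{-q}\log_2(1+t)\le C\min\{t^{1-q},t^{-q/2}\}$ for $t>0$. Summing over $t=2^jx$ gives a constant $D=D(q)\ge1$ such that $\sum_j2^{-jq}\log_2(1+2^jx)\le Dx^q$ for all $x\ge0$. With $x=|w_i|/A$, this yields, for $w\in B$,

$$\sum_{j\ge0}\frac{N_j(w)}{k_j}\le D,\qquad \sum_i\min\{h_j,|w_i|\}\le h_jN_j(w)\le Dh_jk_j.\tag{4}$$

The second part uses $\min\{1,t\}\le\log_2(1+t)$. Define

$$\theta_j=12D\,h_j\min\{k_j,\sqrt{k_j\tau_j}\},\qquad \mu_j=\begin{cases}\theta_j,&s_j\ge1,\\ s_j^p,&s_j<1.\end{cases}$$

Then $\theta_0=12DA$ and $\theta_{j+1}\le2^{-(1-q)}\theta_j$. We claim that

$$\sum_j(j+1)\mu_j\le CA,\qquad \sup_j\mu_jk_j\le C\,\Phi_q(A).\tag{5}$$

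The first bound holds because $\theta_j$ decays geometrically, and because $s_j^p\le s_j^{p/2}\le A2^{-jq/2}$ when $s_j<1$.

For the second bound, $s_j<1$ gives $\mu_jk_j=A^p\le\Phi_q(A)$. If $s_j\ge1$, then

$$\mu_jk_j=12DA\min\big\{k_j^{2-1/q},\ k_j^{3/2-1/q}\sqrt{\tau_j}\big\},$$

and there are three cases.

- If $q\le1/2$, the first entry of the minimum is at most $1$.
- If $1/2<q\le2/3$, note that $\tau_j\le2\log A$. Use the first entry when $k_j\le2\log A$ and the second otherwise. Either way the minimum is at most $(2\log A)^{2-1/q}$.
- If $q>2/3$, then $p>1$. The second entry gives $\mu_jk_j\le12DA^ps_j^{1-p}\sqrt{\tau_j}\le CA^p$.

**Step 2: rounding.** Fix $w\in B$ and define $V_j\in h_j\mathbb Z^m$ as follows. Let $V_0=0$. For $j\ge1$ with $k_j\le\tau_j$, round each coordinate of $w$ towards zero. For the other $j\ge1$, round the coordinates independently to a neighbouring multiple of $h_j$, without bias. In Steps 2 and 3, $\mathbb E$ and $\Pr$ refer to this randomness.

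In every case $\mathbb E|V_{j,i}|\le|w_i|$. Jensen's inequality therefore gives

$$\mathbb E N_j(V_j)\le N_j(w).\tag{6}$$

Fix $u\in[-1,1]^m$ and let $e_j=(V_j-w)^Tu$. We claim that

$$\mathbb E e_j^4\le\theta_j^4,\qquad \Pr(|e_j|>\theta_j)\le2e^{-14\tau_j}.\tag{7}$$

For $j=0$ we have $|e_0|\le\|w\|_1\le A\le\theta_0$. For rounding towards zero, (4) gives $|e_j|\le Dh_jk_j\le\theta_j$.

In the remaining case, $e_j$ is a sum of independent centred terms bounded by $h_j$. By (4), its variance is at most $\sum_ih_j\min\{h_j,|w_i|\}\le Ds_j^2$. Hence $\mathbb Ee_j^4\le3D^2s_j^4+Dh_j^2s_j^2\le\theta_j^4$. Here $\theta_j=12Ds_j\sqrt{\tau_j}$ and $h_j\theta_j\le12Ds_j^2$. Bernstein's inequality bounds the probability in (7) by $2\exp(-\theta_j^2/(10Ds_j^2))\le2e^{-14\tau_j}$.

**Step 3: the increments.** For $v\in h_j\mathbb Z^m$ and $v'\in h_{j+1}\mathbb Z^m$ let

$$\Delta_j^{v,v'}(u)=\ell(v'^Tu+2\theta_{j+1})-\ell(v^Tu+2\theta_j),$$

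and put $\Delta_j=\Delta_j^{V_j,V_{j+1}}$. Since $\ell$ is 1-Lipschitz and $\theta_j\to0$, (7) gives

$$\ell(w^Tu)=\ell(2\theta_0)+\sum_{j\ge0}\mathbb E\Delta_j(u),\tag{8}$$

with convergence uniform in $u$. The main estimate is that, for every $u$,

$$\sum_{j\ge0}\frac{\mathbb E\Delta_j(u)^2}{\mu_j}\le C\big(1+\ell(w^Tu)\big).\tag{9}$$

To prove it, first note that $|\Delta_j|\le|e_j|+|e_{j+1}|+2\theta_j$, so $\mathbb E\Delta_j^4\le(4\theta_j)^4$. When $s_j<1$ we have $\theta_j\le Cs_j$, and the $j$th term of (9) is at most $Cs_j^{2-p}$. These terms sum to at most $C$.

Now let $s_j\ge1$ and put $t=w^Tu$. Consider the event that $|e_j|\le\theta_j$ and $|e_{j+1}|\le\theta_{j+1}$. On it, both arguments of $\ell$ in $\Delta_j$ lie in $[t+\theta_{j+1},\,t+3\theta_j]$. Thus $|\Delta_j|\le3\theta_j$ and

$$\frac{\Delta_j^2}{\theta_j}\le3|\Delta_j|\le3\int_{\theta_{j+1}}^{3\theta_j}|\ell'(t+x)|\,dx.$$

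By the geometric decay of $\theta_j$, each $x>0$ belongs to at most $C$ of the intervals $[\theta_{j+1},3\theta_j]$. The right-hand sides therefore sum to at most $C\int_0^\infty|\ell'(t+x)|\,dx=C\ell(t)$.

By (7), the complementary event has probability at most $Cs_j^{-14}$. By Cauchy–Schwarz, it contributes at most $C\theta_js_j^{-7}\le Cs_j^{-5}$ to the $j$th term. These contributions sum to at most $C$, which proves (9).

**Step 4: the union bound.** We use a standard symmetrisation inequality (cf. [14]). Let $f$ be bounded, let $u,u'$ be independent draws, and put $X=f(u')-f(u)$. As $X$ is symmetric,

$$\mathbb E e^{\lambda X-\lambda^2X^2/2}=\mathbb E\big[\cosh(\lambda X)e^{-\lambda^2X^2/2}\big]\le1\qquad(\lambda\in\mathbb R).$$

Using $X^2/2\le f(u)^2+f(u')^2$ and Jensen's inequality in $u'$, we obtain

$$\mathbb E\exp\big(\lambda(Pf-f(u))-\lambda^2(Pf^2+f(u)^2)\big)\le1.$$

Multiply over the sample and apply Markov's inequality for both signs of $\lambda$. For $\lambda,x>0$, with probability at least $1-2e^{-x}$,

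$$|(P-P_n)f|\le\lambda(P+P_n)f^2+\frac{x}{\lambda n}.\tag{10}$$

Give $v\in h_j\mathbb Z^m$ the code length $\Lambda_j(v)=1+N_j(v)\log(8m)$. Then

$$\sum_ve^{-\Lambda_j(v)}=e^{-1}\Big(1+2\sum_{l\ge2}l^{-\log_2(8m)}\Big)^m\le e^{-1}(1+1/m)^m\le1.$$

Fix $\beta>0$. Apply (10) to every $\Delta_j^{v,v'}$, with $\lambda=\beta/\mu_j$ and

$$x=\Lambda_j(v)+\Lambda_{j+1}(v')+(j+1)\log2+\log(2/\delta).$$

With probability at least $1-\delta$, all these inequalities hold together. This event does not depend on $w$.

On this event, take any $w\in B$, average over its roundings and sum over $j$. By (6), (8) and (9),

$$|er_P(w)-\widehat{er}_z(w)|\le C\beta\big(1+er_P(w)+\widehat{er}_z(w)\big)+\frac1{\beta n}\sum_j\mu_j\Big[\big(N_j(w)+N_{j+1}(w)\big)\log(8m)+j+3+\log\frac2\delta\Big].$$

By (4) and (5),

$$\sum_j\mu_j\big(N_j(w)+N_{j+1}(w)\big)\le3D\sup_j\mu_jk_j\le C\Phi_q(A).$$

The other terms are bounded by the first part of (5). After rescaling $\beta$, we conclude that with probability at least $1-\delta$, for all $w\in B$,

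$$|er_P(w)-\widehat{er}_z(w)|\le\beta\big(1+er_P(w)+\widehat{er}_z(w)\big)+C\,\frac{\Phi_q(A)\log m+A\log(1/\delta)}{\beta n}.$$

Take $\beta=\epsilon/16$, and choose $C_q$ so that (2) makes the last term at most $\beta$. If one of the two errors of $w$ is at most $1$, their gap $g$ satisfies $g\le\beta(4+g)$. Hence $g\le\epsilon/2$, which is (3).

Since $0\in B$, the training error of $L(z)$ and the true error of a minimiser of $er_P$ are both at most $\log2$. Applying (3) to these two vectors gives $er_P(L(z))\le opt_P+\epsilon$. Q.E.D.

### Proof of Theorem 2

We build a symmetric distribution that forces every good $w$ close to one of finitely many vectors, and then perturb it slightly in favour of one of them. Lemma 1 does the forcing, and Lemma 2 turns the perturbation into a sample size. Two constructions then cover all $q$.

It suffices to specify the law $Q$ of $u$: take $y$ uniform and independent of $u$, and set $x=yu$. Write $R_Q(w)=\int\ell(w^Tu)\,dQ$.

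**Common setting.** Choose an integer $k\ge1$ and a finite set $\Sigma$ such that

$$k|\Sigma|\le m,\qquad t:=a\sqrt k\ge1,\qquad\text{where }a=Ak^{-1/q}.$$

Index $k|\Sigma|$ of the features by $(j,\alpha)\in\{1,\dots,k\}\times\Sigma$, and call those with the same $j$ a *block*. The other features are identically zero, and we discard their weights. For $b\in\Sigma^k$, let $v_b\in B$ have the entry $a$ at each $(j,b_j)$ and zeros elsewhere.

We use two distributions, both invariant under permutations within blocks.

- Under $U$, the coordinates of $u$ are independent uniform signs.
- Under $F$, draw uniform signs $\xi_1,\dots,\xi_k$, and put $Z=\sum_j\xi_j/\sqrt k$ and $\bar u_{j\alpha}=\xi_j/t$. Let $u=\bar u$ with probability $\sigma(Z)$, and $u=-\bar u$ otherwise.

For every $b$ we have $R_U(v_b)\le\log2+t/2\le2t$ and $v_b^T\bar u=Z$. Consequently

$$\Gamma(w):=R_F(w)-R_F(v_b)=\mathbb E\,\mathrm{kl}\big(\sigma(Z),\sigma(w^T\bar u)\big)\ge0,$$

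where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Fix $\zeta=2^{-9}$.

**Lemma 1.** There is $\eta\in(0,1/8]$, depending only on $q$, with the following property. If $w\in B$ has $\Gamma(w)\le24\eta$ and $R_U(w)\le8t$, then $\|w-v_b\|_1\le\zeta ak$ for some $b\in\Sigma^k$.

*Proof.* A Rademacher sum $W$ satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$, and hence $\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$. Thus $R_U(w)\ge\frac12\mathbb E_U|w^Tu|\ge\|w\|_2/4$. The vector $\bar w=w/a$ therefore satisfies

$$\|\bar w\|_2^2\le32^2k,\qquad \|\bar w\|_q^q\le k.$$

Let $X_j=\sum_\alpha\bar w_{j\alpha}$ and $\rho^2=\frac1k\sum_j(X_j-1)^2$. Then $w^T\bar u=Z+W$, where $W$ is a Rademacher sum with variance $\rho^2$. The Paley–Zygmund inequality gives $\Pr(|W|\ge\rho/2)\ge3/16$, while $\Pr(|Z|>4)\le1/16$. By Pinsker's inequality,

$$\Gamma(w)\ge\tfrac14\,\sigma'(5)^2\min\{\rho/2,1\}^2.$$

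So, given $\omega\in(0,1)$, a sufficiently small $\eta$ ensures $\rho\le\omega^2$. Then $\sum_j|X_j-1|\le\omega^2k$.

Let $Q_j=\sum_\alpha|\bar w_{j\alpha}|^q$ and $g_j=Q_j-1+2|X_j-1|$. Since $Q_j\ge|X_j|^q\ge1-|X_j-1|$, we have

$$g_j\ge\max\{|X_j-1|,|Q_j-1|\},\qquad \sum_jg_j\le2\omega^2k.$$

At most $2\omega k$ blocks have $g_j>\omega$, and their values $Q_j$ sum to at most $4\omega k$. By Hölder's inequality with $\vartheta=1/(2-q)$, the total $L_1$ norm of $\bar w$ on these blocks is at most $(4\omega k)^\vartheta(32^2k)^{1-\vartheta}$. Choose $b_j$ arbitrarily in them.

In any other block, let $x$ be the largest entry and $b_j$ its position. Then

$$1-\omega\le X_j\le x^{1-q}(1+\omega),\qquad x^q\le1+\omega.$$

So $x\to1$ as $\omega\to0$. The remaining entries of the block have $L_1$ norm at most $(1+\omega-x^q)^{1/q}$, which tends to $0$.

All these estimates depend only on $\omega$ and $q$. A small enough $\omega$ thus gives $\|\bar w-v_b/a\|_1\le\zeta k$. ∎

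Fix this $\eta$. For sequences $c,c'$ of length $d$, let $\mathrm{agr}(c,c')$ be the fraction of positions in which they agree.

**Lemma 2.** Let $G$ be a finite group with $|G|\ge2^8$, and let $G^d$ act by permuting the features. Let $0<\gamma\le1/2$ and $0<\nu\le\eta$. Let $P_*$ and $P_c$, $c\in G^d$, be distributions. Call $w\in B$ *admissible* if it minimises $R_{P_*}$ or some $R_{P_c}$ over $B$ to within $\eta$. Assume the following.

1. $R_{P_c}=R_{P_*}-\gamma S_c$, where $R_{P_*}(gw)=R_{P_*}(w)$ and $S_{gc}(gw)=S_c(w)$ for all $g\in G^d$.
2. Each admissible $w$ has a label $\hat c(w)\in G^d$ such that $|S_c(w)-\nu\,\mathrm{agr}(c,\hat c(w))|\le\nu/8$ for all $c$.
3. $\mathrm{KL}(P_c\|P_{c'})\le\chi$ for all $c,c'$.

Suppose a proper learner achieves accuracy $\epsilon=\gamma\nu/8$ on every $P_c$, with failure probability at most $\delta\le1/8$. Then $n\chi\ge\frac14d\log|G|$. If $d=1$, then also $n\chi\ge\frac13\log(1/\delta)$.

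*Proof.* Let $w^0$ minimise $R_{P_*}$ over $B$, with value $R^*$. By assumption 2, $S_{\hat c(w^0)}(w^0)\ge7\nu/8$. Translating $w^0$ by $c\,\hat c(w^0)^{-1}$ shows that

$$\min_BR_{P_c}\le R^*-7\gamma\nu/8\quad\text{for every }c.$$

If $w$ is $\epsilon$-optimal for $P_c$, then it is admissible, and

$$R^*-\gamma S_c(w)\le R_{P_c}(w)\le R^*-3\gamma\nu/4.$$

Hence $S_c(w)\ge3\nu/4$, and $\mathrm{agr}(c,\hat c(w))\ge5/8$.

Draw $c$ uniformly. A fixed guess has agreement at least $5/8$ with probability at most $\pi_0=2^d|G|^{-5d/8}\le|G|^{-d/2}$. Fano's inequality [2] bounds the success probability of any estimator by $(I+\log2)/\log(1/\pi_0)$, where $I\le n\chi$ is the mutual information between $c$ and the sample. Thus

$$\tfrac7{16}d\log|G|\le n\chi+\log2,$$

and the first claim follows because $\log2\le\frac18\log|G|$.

If $d=1$, success identifies $c$ exactly. The Bretagnolle–Huber inequality [18] says that the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$. So $2\delta\ge\frac12e^{-n\chi}$, which gives the second claim. ∎

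Both constructions below have $\nu\ge\eta/4$. We take $\epsilon_q=\eta/64$ and $\gamma=8\epsilon/\nu\le1/2$. To bound $\mathrm{KL}$, we reveal which mixture component produced $u$, which can only increase it, and use $\mathrm{KL}\le\chi^2$.

**First construction.** Let $G=\Sigma=\mathbb Z_M$ with $M\ge2^8$, let $d=k$, and let $G^k$ act by translation within blocks. Put

$$P_*=\tfrac14F+\tfrac\eta tU+(\text{remaining mass at }u=0).$$

Obtain $P_c$ by multiplying the density of the $U$ component by $1+\gamma\,\mathrm{sign}(v_c^Tu)$, with $\mathrm{sign}(0)=0$.

We have $\ell(x)-\ell(-x)=-x$. Also, $\mathbb E_U[\mathrm{sign}(v_c^Tu)u_{j\alpha}]$ equals $\mathbb E|Z|/\sqrt k$ if $\alpha=c_j$, and is zero otherwise. Assumption 1 therefore holds with

$$S_c(w)=\frac\nu{ak}\sum_jw_{j,c_j},\qquad \nu=\frac\eta2\,\mathbb E|Z|\in\Big[\frac\eta4,\frac\eta2\Big].$$

Comparing an admissible $w$ with any $v_b$ gives

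$$\tfrac14\Gamma(w)+\tfrac\eta{2t}R_U(w)\le\tfrac{3\eta}{2t}\cdot2t+\eta=4\eta.$$

Lemma 1 now provides $b$ with $\|w-v_b\|_1\le\zeta ak$. As $S_c(v_b)=\nu\,\mathrm{agr}(c,b)$, assumption 2 holds with $\hat c(w)=b$.

Finally,

$$\mathrm{KL}(P_c\|P_{c'})\le\frac\eta t\cdot\frac{4\gamma^2}{1-\gamma}\le\frac{\gamma^2}t.$$

Lemma 2 gives $n\gtrsim tk\log M/\epsilon^2$.

With $k=1$ and $M=m$ we have $t=A$, and the two parts of Lemma 2 yield

$$n\gtrsim\frac{A\log m+A\log(1/\delta)}{\epsilon^2}\qquad\text{for every }q.\tag{11}$$

This proves the theorem for $q\le1/2$.

For $q>2/3$, take $k=\lfloor A^p\rfloor$ and $M=\lfloor\sqrt m\rfloor$. Then $t=Ak^{-1/p}\ge1$ and $kM\le m$. We obtain $n\gtrsim A^p\log m/\epsilon^2$, which together with (11) proves the theorem in this range.

**Second construction.** Let $1/2<q\le2/3$. For bounded $A$, (11) already suffices, so we may assume that $A$ exceeds a constant depending on $q$. Put

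$$k=8\big\lfloor\tfrac18\log A\big\rfloor,\qquad d=\big\lfloor\tfrac12\log_2m\big\rfloor,\qquad \Sigma=\{-1,1\}^d,\qquad H=ak/8.$$

Then $k|\Sigma|\le m$. Since $a\ge A/k^2$ and $2^k\le A^{0.7}$, we have $t\ge1$ for large $A$, and $H/2^k\to\infty$ as $A\to\infty$.

Let $G\subset\{-1,1\}^k$ be a subgroup of size $2^{k/8}\ge2^8$ whose distinct elements have Hamming distance at least $k/4$. Such a code exists by the Gilbert–Varshamov argument. Under a random linear map $\mathbb F_2^{k/8}\to\mathbb F_2^k$, each non-zero message has weight below $k/4$ with probability at most $e^{-k/8}$, and $2^{k/8}e^{-k/8}<1$.

View $b\in\Sigma^k$ as a $d\times k$ sign matrix with columns $b_j$ and rows $b^i$. Then $G^d$ is the set of matrices with all rows in $G$. It acts on the features by $(j,\alpha)\mapsto(j,g_j\alpha)$, with products taken entrywise.

For $i\le d$, $s\in\{-1,1\}^k$ and $r\in[0,1]$, define the point $u_r(i,s)\in[-1,1]^m$ by

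$$u_r(i,s)_{j\alpha}=\mathbf 1\{s_j\ne\alpha_i\}-r.$$

It satisfies

$$v_b^Tu_r(i,s)=a\big(\mathrm{dist}(s,b^i)-rk\big),\qquad (gw)^Tu_r(i,g^is)=w^Tu_r(i,s).\tag{12}$$

Let $\mathcal F=\{s:\mathrm{dist}(s,G)\ge4\zeta k\}$. This set is invariant under multiplication by $G$. It is non-empty, since it contains any codeword with $k/8$ signs flipped. With $i$ uniform, define two more distributions.

- $T$ is the law of $u_{1/8}(i,s)$ for $s$ uniform on $G$.
- $T'$ is the law of $u_{2\zeta}(i,s)$ for $s$ uniform on $\mathcal F$.

The first creates rare large losses. The second keeps the rows of $b$ near the code.

Put $\pi=\eta|G|/H$, which is at most $\eta$ for large $A$, and

$$P_*=\tfrac14F+\tfrac\eta tU+\tfrac14T'+\pi T+(\text{remaining mass at }u=0).$$

Each atom of $\pi T$ has mass $\eta/(Hd)$. Obtain $P_c$ by moving a fraction $\gamma$ of the mass of each atom $u_{1/8}(i,c^i)$, $i\le d$, to the origin. By (12), assumption 1 holds with

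$$S_c(w)=\frac\eta{Hd}\sum_{i=1}^d\Big[\ell\big(w^Tu_{1/8}(i,c^i)\big)-\log2\Big].$$

The laws $P_c$ and $P_{c'}$ differ on at most $2d$ atoms, so

$$\mathrm{KL}(P_c\|P_{c'})\le\frac{2\eta\gamma^2}{H(1-\gamma)}\le\frac{\gamma^2}H.$$

It remains to verify assumption 2, with $\nu=\eta$. Let $c'\in G^d$. By (12), the margin of $v_{c'}$ on an atom $(i,s)$ of $T$ is $-H$ if $s=c'^i$, and at least $H$ otherwise. Its margin on $T'$ is at least $2\zeta ak$. Hence, for large $A$,

$$\pi R_T(v_{c'})\le2\eta,\qquad R_{T'}(v_{c'})\le\eta,\qquad |S_c(v_{c'})-\eta\,\mathrm{agr}(c,c')|\le\eta/H.\tag{13}$$

Compare an admissible $w$ with $v_{c'}$, and drop the non-negative loss of $w$ on the $T$ component. This gives

$$\tfrac14\Gamma(w)+\tfrac\eta tR_U(w)+\tfrac14R_{T'}(w)\le2\eta+\tfrac\eta4+2\eta+\eta\le6\eta.$$

Thus $R_{T'}(w)\le3$, and Lemma 1 provides $b\in\Sigma^k$ with $\|w-v_b\|_1\le\zeta ak$.

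Let $f$ be the fraction of rows $b^i$ that lie in $\mathcal F$. For each such row, (12) gives $w^Tu_{2\zeta}(i,b^i)\le-\zeta ak$. Therefore

$$3\ge R_{T'}(w)\ge f\,2^{-k}\zeta ak,$$

and so $f\le\zeta$ for large $A$.

Define $\hat c=\hat c(w)$ by replacing each row of $b$ with a nearest codeword. The average of $\mathrm{dist}(b^i,\hat c^i)$ over $i$ is at most $4\zeta k+fk\le5\zeta k$. By (12), for every $c$,

$$\frac1d\sum_i\big|(w-v_{\hat c})^Tu_{1/8}(i,c^i)\big|\le\zeta ak+5\zeta ak=48\zeta H.$$

Since $\ell$ is 1-Lipschitz, this and (13) give, for large $A$,

$$|S_c(w)-\eta\,\mathrm{agr}(c,\hat c)|\le\eta(48\zeta+1/H)\le\eta/8.$$

Lemma 2 now applies, and it yields

$$n\ge\frac{Hd\log|G|}{4\gamma^2}\gtrsim\frac{ak^2\log m}{\epsilon^2}\gtrsim\frac{A(\log A)^{2-1/q}\log m}{\epsilon^2}.$$

Together with (11), this completes the proof. Q.E.D.

### Proof of Theorem 3

Let $N\in[4n,8n)$ be a power of two, and let $H_1,\dots,H_N$ be the rows of an $N\times N$ Hadamard matrix. Put $m=N+1$. Let $x=(1/A,0,\dots,0)$ with probability $1/2$, and let $x=(0,H_i)$ with probability $1/(2N)$ for each $i$. Draw $y$ from the logistic model with weights $w^*$. The model is correct, so the conditional excess error of any $w$ is non-negative at every $x$.

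A given training example is a Hadamard row that occurs only once with probability at least $\frac12(1-\frac n{2N})\ge\frac7{16}$. The number of such rows is at most $n$. It is therefore at least $n/4$ with probability at least $1/4$. Work on this event, and let $w$ be any $L_1$ solution.

If $w_1=0$, the excess error is at least $\frac12\mathrm{kl}(\sigma(1),\frac12)>0.05$.

If $w_1\ne0$, the optimality conditions give

$$\|\nabla\widehat{er}_z(w)\|_\infty=|\partial_1\widehat{er}_z(w)|\le1/A.$$

The last $N$ coordinates of the gradient equal $-\frac1n\sum_i\rho_iH_i$, where

$$\rho_i=\sum_{j:\,x_j=(0,H_i)}y_j\,\sigma(-y_jw^Tx_j).$$

Orthogonality of the rows gives $\|\rho\|_2^2\le n^2/A^2\le n/128$. So at most $n/8$ indices have $|\rho_i|>1/4$.

Hence at least $n/8$ of the rows that occur once have $|\rho_i|\le1/4$, which forces $|w^Tx|\ge\log3$ on them. Labels on these rows are uniform, so the conditional excess error on each is at least $\log\cosh(\frac12\log3)>0.14$. Their total probability is at least $\frac n8\cdot\frac1{2N}>\frac1{128}$. The excess error therefore exceeds $0.14/128>10^{-3}$. Q.E.D.
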